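# Exact termination of shift-splitting preconditioned GMRES with a prescribed third shift: seven steps for PESS and a worst-case Fibonacci lower bound for LPESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how early *GMRES* can terminate, in exact arithmetic, on a three-by-three block saddle point problem with block sizes $n\ge m\ge p$. We consider the parameterized enhanced shift-splitting (*PESS*) preconditioner and its relaxed version (*LPESS*). The third shift matrix is prescribed, and the remaining positive definite shifts are chosen optimally. For *PESS*, seven steps always suffice, and the optimum is three or four if $n\ge m+p$. For *LPESS*, the worst-case optimum has order $1+\log\frac{m+1}{m-p+1}$. If $m=p$ and the eigenvalues of the second Schur complement relative to the prescribed shift are sufficiently graded, the *LPESS* optimum is exactly the index of the first Fibonacci number exceeding $p$. Logarithmic growth also occurs on a standard test problem with a scalar third shift.

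## 1 Introduction

Quadratic programming, constrained least squares and discretized Maxwell equations lead to the three-by-three block saddle point problem (*SPP*)

$$\mathcal A\mathbf u=\mathbf d,\qquad \mathcal A=\begin{bmatrix}A&B^T&0\\-B&0&-C^T\\0&C&0\end{bmatrix}.\tag{1.1}$$

Throughout, $A\in\mathbb R^{n\times n}$ is symmetric positive definite (*SPD*), and $B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{p\times m}$ have full row rank. The two Schur complements are $Q=BA^{-1}B^T$ and $S=CQ^{-1}C^T$.

Shift-splitting preconditioners originate with Bai, Yin and Su [2] and were adapted to (1.1) by Cao [3]. Ahmad and Khatun [1] unified several of them in the family

$$\mathscr P_{PESS}=\Sigma+s\mathcal A,\qquad \Sigma=\operatorname{diag}(\Lambda_1,\Lambda_2,\Lambda_3),$$

where $s>0$ and the $\Lambda_i$ are arbitrary *SPD* matrices. To gain efficiency, they also set $\Lambda_1=0$, obtaining

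$$\mathscr P_{LPESS}=\begin{bmatrix}sA&sB^T&0\\-sB&\Lambda_2&-sC^T\\0&sC&\Lambda_3\end{bmatrix}.$$

(Formula (5.1) of [1] prints $A$ in the leading block. The verbal definition, the implementation and the analysis there use $sA$, as we do.) They derived eigenvalue bounds for both preconditioned matrices and reported very small iteration counts. In their experiments, $\Lambda_3$ is a multiple of $I$ or of $CC^T$.

A classical measure of what a family of preconditioners can achieve is the degree of the minimal polynomial of the preconditioned matrix. Murphy, Golub and Wathen [10] showed that an exact Schur complement makes this degree independent of the size of a two-by-two block *SPP*. Preconditioners of this kind for (1.1) were studied by Huang and Ma [8] and by Xie and Li [12]. For relaxed shift-splitting, the termination bounds known to us are upper bounds that grow linearly with the block sizes. One is given by Salkuyeh, Masoudi and Hezari [11] in the two-by-two case, and [1, Section 5] yields $m+p+1$ for *LPESS*.

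We ask how small the degree can be made when $\Lambda_3$ is prescribed and all the other freedom in [1] is used. Call the optimal values $d_{PESS}$ and $d_{LPESS}$. The main contributions are as follows:

- For every $\mathcal A$ and $\Lambda_3$, we prove $3\le d_{PESS}\le7$. If $n\ge m+p$, then $d_{PESS}=4$ unless $\Lambda_3$ is a multiple of $S$.
- Let $\varrho=(m+1)/(m-p+1)$, and let $\varphi$ be the golden ratio. We always have $d_{LPESS}\le2\lceil\log_2\varrho\rceil+4$. If consecutive eigenvalues of $S^{-1}\Lambda_3$ have ratios above $2(m+p)$, then $d_{LPESS}\ge1+\log_\varphi\varrho$.
- If $m=p$ and these ratios exceed a constant depending only on $p$, then $d_{LPESS}=\min\{d:F_d>p\}$, where $F_d$ is the $d$th Fibonacci number.
- On the first test problem of [1] with scalar $\Lambda_3$, we have $d_{PESS}\le4$, whereas $d_{LPESS}$ grows logarithmically with the size.

Thus, relaxation can increase the optimal termination count by an unbounded factor. These results concern exact termination. They give no lower bound at a fixed tolerance, which one step meets for large $s$. Our constructions use spectral information about $S$, so they describe the limits of the two families and are not proposed as cheap parameter rules.

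The closest antecedent of the logarithmic law is the theorem of Choi and Wu [6] that every matrix $0\le T\le I$ of order $p$ is a convex combination of $\lfloor\log_2p\rfloor+2$ orthogonal projections, this number being sharp. We borrow the ideas of halving and of graded spectra from that problem. We also use the scalar compression construction of [5], and a description of quadratic matrix polynomials by spectral data in the spirit of Lancaster and Prells [9]. The Fibonacci recursion comes from an indefinite symmetry of the *SPP*.

Section 2 gives a normal form, and Section 3 treats *PESS*. Section 4 proves the lower bounds for *LPESS*, and Section 5 constructs the shifts for the upper bounds. Section 6 examines the test problem, and Section 7 concludes.

**Notation.** We write $d(M)$ for the degree of the minimal polynomial of $M$, $\sigma(M)$ for its spectrum and $\|M\|$ for its spectral norm. Inequalities between symmetric matrices refer to quadratic forms. We use $F_0=0$ and $F_1=F_2=1$, and put $r=m-p$. The eigenvalues of $H=\Lambda_3^{1/2}S^{-1}\Lambda_3^{1/2}$ are $h_1\ge\dots\ge h_p>0$.

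## 2 The termination indices and a normal form

Both preconditioners have the form $\mathscr P=\Sigma+s\mathcal A$, so that $\mathscr P^{-1}\mathcal A=(sI+\mathcal A^{-1}\Sigma)^{-1}$. Hence

$$d(\mathscr P^{-1}\mathcal A)=d(\mathcal A^{-1}\Sigma)\quad\text{for all }s>0.\tag{2.1}$$

With left or right preconditioning, *GMRES* terminates within this number of steps. It needs exactly this number for almost every initial residual. See [4] for a discussion of the role of the minimal polynomial.

**Definition 2.1.** Given $\mathcal A$ and an *SPD* matrix $\Lambda_3$, the index $d_{PESS}$ is the minimum of (2.1) over all *SPD* $\Lambda_1,\Lambda_2$. The index $d_{LPESS}$ is its minimum over all *SPD* $\Lambda_2$, with $\Lambda_1=0$.

Multiplying $\Lambda_3$ by a positive number changes neither index.

**Lemma 2.1.** *The two indices depend only on $n$, $m$ and $h_1,\dots,h_p$. To compute them, one may assume*

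$$A=I_n,\quad B=[\operatorname{diag}(H^{1/2},I_r),\ 0],\quad C=[I_p,\ 0],\quad\Lambda_3=I_p,\tag{2.2}$$

*where $H$ is any symmetric matrix with these eigenvalues.*

*Proof.* A block diagonal congruence, applied to both $\mathcal A$ and $\Sigma$, changes $\mathcal A^{-1}\Sigma$ and $S^{-1}\Lambda_3$ by similarities. It also acts bijectively on the admissible $\Lambda_1,\Lambda_2$.

The congruence by $\operatorname{diag}(A^{-1/2},Q^{-1/2},\Lambda_3^{-1/2})$ gives $A=I$, $BB^T=I$, $CC^T=H^{-1}$ and $\Lambda_3=I$. Orthogonal changes of the third, second and first variables, in this order, give the desired $H$, then $C=[H^{-1/2},0]$, and then $B=[I_m,0]$. Finally, scale the second variable by $\operatorname{diag}(H^{1/2},I_r)$. $\blacksquare$

Formula (2.2) also shows that every positive list $h_1\ge\dots\ge h_p$ occurs for all $n\ge m\ge p$.

**Lemma 2.2.** *Assume (2.2), and let $\Lambda_2$ be SPD. Then $d(\mathscr P_{LPESS}^{-1}\mathcal A)=1+d(\mathcal M)$ for a real matrix*

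$$\mathcal M=\begin{bmatrix}G&U^T\\-U&H\end{bmatrix},\qquad G\in\mathbb R^{m\times m},\quad G\ge0,\quad\operatorname{rank}G=r,$$

*whose eigenvalues have positive real parts. Moreover, let*

$$L(\nu)=\nu^2\operatorname{diag}(I_p,0)-\nu\operatorname{diag}(H,I_r)+\Lambda_2.\tag{2.3}$$

*If $q$ is a scalar polynomial such that $qL^{-1}$ is a matrix polynomial, then $q(\mathcal M)=0$.*

*Proof.* Put $\Sigma'=\operatorname{diag}(\Lambda_2,I)$. The Schur complement of $A$ in $\mathcal A$ and its inverse are

$$K=\begin{bmatrix}Q&-C^T\\C&0\end{bmatrix},\qquad K^{-1}=\begin{bmatrix}\operatorname{diag}(0,I_r)&C^T\\-C&H\end{bmatrix}.$$

The first block column of $\mathcal A^{-1}\Sigma$ vanishes, and its trailing block $K^{-1}\Sigma'$ is nonsingular. Thus, $\mathcal A^{-1}\Sigma$ is similar to $\operatorname{diag}(0,\mathcal M)$, where $\mathcal M=\Sigma'^{1/2}K^{-1}\Sigma'^{1/2}$ has the stated form.

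If $\mathcal M\mathbf v=\nu\mathbf v$ with $\mathbf v=(y,z)\ne0$, then

$$y^*Gy+z^*Hz=\Re(\nu)\|\mathbf v\|^2.\tag{2.4}$$

If $\Re(\nu)=0$, then $Gy=0$ and $z=0$, so $\nu y=0$. This contradicts the nonsingularity of $\mathcal M$.

Finally, $L(\nu)$ is the Schur complement of the block $I_p$ in $\Sigma'-\nu K$. If $qL^{-1}$ is a polynomial, so is $q(\nu)(K^{-1}\Sigma'-\nu I)^{-1}$. The least common denominator of a resolvent is the minimal polynomial, which therefore divides $q$. $\blacksquare$

## 3 Finite termination with the *PESS* preconditioner

Take $H$ diagonal in (2.2). After a permutation, $\mathcal A$ is a direct sum of $p$ problems of block sizes $(1,1,1)$ with $B=\sqrt{h_j}$, of $r$ problems of sizes $(1,1,0)$, and of $n-m$ problems of sizes $(1,0,0)$.

We collect the summands into groups and choose $\Lambda_1,\Lambda_2$ on each group separately. For a group, put $\chi(\nu)=\det(\Sigma-\nu\mathcal A)$. If every $\chi$ divides one polynomial $q$, the Cayley–Hamilton theorem gives $d_{PESS}\le\deg q$.

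For the sizes $(1,0,0)$ and $(1,1,0)$, we have $\chi=\Lambda_1-\nu$ and $\chi=\nu^2-\Lambda_2\nu+\Lambda_1\Lambda_2$. These summands can be accommodated whenever $q$ has two positive roots, counted with multiplicity. For a group with $C=I$,

$$\chi(\nu)=\det\begin{bmatrix}\Lambda_1-\nu I&-\nu B^T\\\nu B&\Lambda_2+\nu^2I\end{bmatrix}.\tag{3.1}$$

For a single summand with $B=\sqrt h$, this gives $-\chi=\nu^3-(\Lambda_1+h)\nu^2+\Lambda_2\nu-\Lambda_1\Lambda_2$. Hence, positive roots $\nu_1,\nu_2,\nu_3$ can be assigned exactly when

$$h=\nu_1+\nu_2+\nu_3-(\nu_1^{-1}+\nu_2^{-1}+\nu_3^{-1})^{-1}.\tag{3.2}$$

**Theorem 3.1.** *Let $\mathcal A$ be as in (1.1), and let $\Lambda_3$ be SPD.*

1. *We have $d_{PESS}\ge3$, with equality if and only if $\Lambda_3$ is a multiple of $S$.*
2. *If $n\ge m+p$, then $d_{PESS}\le4$.*

*Proof.* (1) Given $\Sigma$, apply the congruence that makes $\Sigma=I$. The last block columns of $I,\mathcal A,\mathcal A^2,\mathcal A^3$ are

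$$\begin{bmatrix}0\\0\\I\end{bmatrix},\quad\begin{bmatrix}0\\-C^T\\0\end{bmatrix},\quad\begin{bmatrix}-B^TC^T\\0\\-CC^T\end{bmatrix},\quad\begin{bmatrix}-AB^TC^T\\(BB^T+C^TC)C^T\\0\end{bmatrix}.$$

Since $B^TC^T\ne0$, no monic quadratic annihilates $\mathcal A$. If $\mathcal A^3+q_2\mathcal A^2+q_1\mathcal A+q_0I=0$, then

$$AB^TC^T=-q_2B^TC^T,\qquad(BB^T+C^TC)C^T=q_1C^T,\qquad q_2CC^T=q_0I.$$

Here $q_2\neq0$, so $CC^T$ is scalar. It follows that $BB^TC^T$, and then $QC^T$, is a multiple of $C^T$. Thus, $S$ is a multiple of $\Lambda_3=I$. Conversely, if $H=hI$, then (3.2) allows $q=(\nu-3h/8)^3$.

(2) Attach a summand of sizes $(1,0,0)$ to each summand of sizes $(1,1,1)$, so that $B=[\sqrt h,0]$ with $h=h_j$. Take

$$\Lambda_1=\begin{bmatrix}t-g&e\\e&g\end{bmatrix},\qquad\Lambda_2=\omega,\qquad\delta=\det\Lambda_1.$$

By (3.1),

$$\chi=\nu^4-(t+h)\nu^3+(\delta+\omega+hg)\nu^2-t\omega\nu+\delta\omega.$$

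Fix $a>\max_j(h_j+1/h_j)$, and set

$$t=a-h,\quad\omega=\varepsilon/t,\quad\delta=\varepsilon t,\quad g=(1-\delta-\omega)/h,\quad e^2=g(t-g)-\delta.$$

As $\varepsilon\to0$, the last expression tends to $(a-h-1/h)/h>0$. Thus, for small $\varepsilon>0$, the matrix $\Lambda_1$ is real and has positive trace and determinant. Every group now has $\chi=q=\nu^4-a\nu^3+\nu^2-\varepsilon\nu+\varepsilon^2$. Since $a>2$, this polynomial has two positive roots near those of $\nu^2-a\nu+1$. $\blacksquare$

Without a restriction on the dimensions, we pair the eigenvalues of $H$ with each other.

**Theorem 3.2.** *Let $\mathcal A$ be as in (1.1), and let $\Lambda_3$ be SPD. Then $d_{PESS}\le7$.*

*Proof.* Let $c_0=h_{\lceil p/2\rceil}$. Let $k\le p/2$ be the larger of the numbers of eigenvalues above and below $c_0$. Pair $h_j$ with $h_{p+1-j}$ for $j\le k$. The unpaired eigenvalues equal $c_0$. There is a number $c$, as close to $c_0$ as we wish, that lies strictly between the two members of every pair. Choose it so that $\rho=c/4\in(0,c_0)$.

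Consider a pair $h>c>h'$, so that $B=\operatorname{diag}(\sqrt h,\sqrt{h'})$. Let $R_\theta$ be the rotation through $\theta$, and put

$$\Lambda_1=R_\theta\operatorname{diag}(\gamma,1/\delta)R_\theta^T,\qquad[b,b']=BR_\theta,\qquad\beta=\|b\|^2=h\cos^2\theta+h'\sin^2\theta.$$

Write $\Lambda_2$ as $\begin{bmatrix}u&w\\w&v\end{bmatrix}$ in the positively oriented orthonormal basis beginning with $b/\|b\|$. By (3.1), $\delta\chi$ equals

$$\Phi(\nu)=\det\begin{bmatrix}\gamma-\nu&0&-\nu b^T\\0&1-\delta\nu&-\delta\nu b'^T\\\nu b&\nu b'&\Lambda_2+\nu^2I\end{bmatrix}.$$

This polynomial is smooth in all parameters, also at $\delta=0$. Its degree is at most six, and its coefficients of $\nu^0$ and $\nu^6$ are $\gamma\det\Lambda_2$ and $\delta$. At $\gamma=\delta=0$,

$$\Phi=-\nu\left[\nu^4-\beta\nu^3+(u+v)\nu^2-\beta v\nu+uv-w^2\right].$$

We solve the seven coefficient equations of

$$\Phi(\nu)-\kappa(\varepsilon-\nu)(1-\varepsilon\nu)(\nu-\rho)^4=0$$

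for $(\gamma,\delta,\kappa,\theta,v,u,w)$. At $\varepsilon=0$, a solution is

$$\gamma=\delta=0,\quad\kappa=1,\quad\beta(\theta)=c,\quad v=\rho^2,\quad u=5\rho^2,\quad w=2\rho^2,$$

and its $\Lambda_2$ is *SPD*. Order the equations by the powers $0,6,5,4,2,3,1$ of $\nu$. The Jacobian at this solution is then triangular, with diagonal $\rho^4,\,1,\,1,\,\beta'(\theta),\,c,\,-1,\,2w$. Since $h>c>h'$, we have $\beta'(\theta)\ne0$.

The implicit function theorem gives a nearby solution for all small $\varepsilon>0$. It satisfies $\delta=\kappa\varepsilon>0$ and $\gamma\det\Lambda_2=\kappa\varepsilon\rho^4>0$, so both shifts are *SPD*.

Take one $\varepsilon$ for all pairs, with $\varepsilon+\rho<c_0$. With the roots $\varepsilon,\rho,\zeta$, the right side of (3.2) runs from $\varepsilon+\rho$ to infinity as $\zeta$ runs over $(0,\infty)$. Some $\zeta>0$ therefore serves all unpaired eigenvalues. We may take

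$$q=(\nu-\varepsilon)(\nu-1/\varepsilon)(\nu-\rho)^4(\nu-\zeta).\qquad\blacksquare$$

## 4 Lower bounds for the *LPESS* preconditioner

In this section, $\Lambda_2$ is an arbitrary *SPD* matrix and $\mathcal M$ is the matrix of Lemma 2.2. We first consider graded spectra:

$$h_j>2(m+p)\,h_{j+1},\qquad j=1,\dots,p-1.\tag{4.1}$$

Let $J=\operatorname{diag}(-I_m,I_p)$. Since $J\mathcal M$ is symmetric, $\mathcal M$ is selfadjoint for the Hermitian form defined by $J$. We use the standard fact that the root subspaces $\mathcal R_\nu$ and $\mathcal R_{\nu'}$ of such a matrix are $J$-orthogonal unless $\nu'=\bar\nu$; see [7].

Consequently, $\mathbb C^{m+p}$ is a $J$-orthogonal direct sum $\mathcal V_1\oplus\dots\oplus\mathcal V_\ell$. Each $\mathcal V_i$ is either $\mathcal R_\nu$ with $\nu$ real, or $\mathcal R_\nu\oplus\mathcal R_{\bar\nu}$ with $\nu$ non-real, and $J$ is nondegenerate on it. Order these subspaces so that the real parts of their eigenvalues satisfy $t_1\ge\dots\ge t_\ell>0$.

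Let $k_i=d(\mathcal M|_{\mathcal V_i})$, so that $\sum_ik_i=d(\mathcal M)$. Let $P_i$ and $N_i$ be the numbers of positive and negative squares of $J$ on $\mathcal V_1\oplus\dots\oplus\mathcal V_i$. Then $P_0=N_0=0$, $P_\ell=p$ and $N_\ell=m$.

**Lemma 4.1.** *If (4.1) holds, then at most $P_{i-1}+1$ eigenvalues of $H$ are at least $t_i$.*

*Proof.* We may assume $P_{i-1}+2\le p$. The subspace $\mathcal W=\mathcal V_i\oplus\dots\oplus\mathcal V_\ell$ is invariant under $\mathcal M$. The orthogonal compression of $\operatorname{diag}(G,H)\ge0$ to $\mathcal W$ is the Hermitian part of $\mathcal M|_{\mathcal W}$, so its trace is at most $(m+p)t_i$. Hence

$$z^*Hz\le(m+p)\,t_i\,(\|y\|^2+\|z\|^2)\qquad\text{for }(y,z)\in\mathcal W.$$

Now $\mathcal W$ contains a $J$-positive subspace of dimension $p-P_{i-1}$. On this subspace $\|y\|\le\|z\|$, and the map $(y,z)\mapsto z$ is injective. The Courant–Fischer theorem gives $h_{P_{i-1}+1}\le2(m+p)t_i$. By (4.1), $h_{P_{i-1}+2}<t_i$. $\blacksquare$

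The next lemma limits the growth of the signature.

**Lemma 4.2.** *Suppose that (4.1) holds.*

1. *If $k_i=1$, then $P_i\le P_{i-1}+N_{i-1}+1$ and $N_i\le P_{i-1}+r$.*
2. *If $k_i\ge2$, then $P_i-P_{i-1}$ and $N_i-N_{i-1}$ are both at most $\lceil k_i/2\rceil(P_{i-1}+r+1)$.*

*Proof.* (1) Here $\mathcal M=tI$ on $\mathcal V_i$, where $t=t_i$. We count in two ways the inertia of

$$W=J(\mathcal M-tI)=\begin{bmatrix}tI-G&-U^T\\-U&H-tI\end{bmatrix}.$$

The subspaces $\mathcal V_j$ are mutually $W$-orthogonal, and $W$ vanishes on $\mathcal V_i$. For $j<i$, the restriction $\mathcal M|_{\mathcal V_j}$ has no eigenvalue in $(-\infty,t]$. Thus, $W+\tau J$ is nondegenerate on $\mathcal V_j$ for all $\tau\ge0$, and $W$ has the signature of $J$ there. For $j>i$, the same argument with $W-\tau J$ gives the signature of $-J$. Therefore, $W$ has exactly

$$P_{i-1}+m-N_i\ \text{ positive and }\ N_{i-1}+p-P_i\ \text{ negative eigenvalues.}$$

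On the other hand, $tI-G$ is positive definite on $\ker G$, which has dimension $m-r$. By Lemma 4.1, $H-tI$ has at least $p-P_{i-1}-1$ negative eigenvalues. Hence

$$P_{i-1}+m-N_i\ge m-r,\qquad N_{i-1}+p-P_i\ge p-P_{i-1}-1.$$

(2) Let $\nu$ be an eigenvalue on $\mathcal V_i$, with geometric multiplicity $g$. By (2.4), the matrix $\operatorname{diag}(G,H)$ has at least $g$ eigenvalues that are at least $t_i$. Lemma 4.1 gives $g\le r+P_{i-1}+1$.

Put $j=\lceil k_i/2\rceil$. If $\nu$ is real, the form $J$ vanishes on $(\mathcal M-\nu I)^j\mathcal V_i$, because $(\mathcal M-\nu I)^{2j}=0$ on $\mathcal V_i$. If $\nu$ is non-real, the form vanishes on $\mathcal R_\nu$, and the Jordan blocks for $\bar\nu$ have size at most $j$. In both cases, $J$ vanishes on a subspace of codimension at most $jg$ in $\mathcal V_i$. A definite subspace meets this subspace trivially, so its dimension is at most $jg$. $\blacksquare$

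**Theorem 4.1.** *Let $\mathcal A$ be as in (1.1), let $\Lambda_3$ be SPD, and suppose that (4.1) holds. Then, for every SPD $\Lambda_2$ and every $s>0$, the degree $d=d(\mathscr P_{LPESS}^{-1}\mathcal A)$ satisfies*

$$F_d+(m-p)F_{d-1}\ge m+1.\tag{4.2}$$

*In particular, $d_{LPESS}\ge1+\log_\varphi\varrho$.*

*Proof.* Put $a_i=P_i+r+1$ and $b_i=N_i+1$. With $k=k_i$, we claim that, entrywise,

$$\begin{bmatrix}a_i\\b_i\end{bmatrix}\le\begin{bmatrix}F_{k+1}&F_k\\F_k&F_{k-1}\end{bmatrix}\begin{bmatrix}a_{i-1}\\b_{i-1}\end{bmatrix}=\begin{bmatrix}1&1\\1&0\end{bmatrix}^k\begin{bmatrix}a_{i-1}\\b_{i-1}\end{bmatrix}.$$

For $k=1$, this is Lemma 4.2(1). For $k\ge2$, it follows from Lemma 4.2(2), since $F_k\ge\lceil k/2\rceil$, $F_{k+1}\ge F_k+1$ and $F_{k-1}\ge1$.

We have $(a_0,b_0)=(r+1,1)$ and $\sum_ik_i=d-1$. Consequently,

$$m+1=b_\ell\le(r+1)F_{d-1}+F_{d-2}=F_d+rF_{d-1}.$$

The right side is at most $(r+1)\varphi^{d-1}$. $\blacksquare$

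**Remark 4.1.** The relaxed preconditioners *RSS* and *RPGSS* recalled in [1, Section 1] are *LPESS* preconditioners with $s=1/2$ and $s=1$. Under (4.1), they also obey (4.2). Moreover, the two-by-two block matrix $K$, preconditioned by $\Sigma'+sK$ with $s\ge0$, has degree $d(\mathcal M)$. Our *LPESS* bounds on the number of steps, reduced by one, therefore apply to it as well. The case $s=0$ is block diagonal preconditioning with a prescribed multiplier block.

Logarithmic growth does not require rapid decay of the $h_j$.

**Theorem 4.2.** *Let $m=p$, $1\le l\le p$, $\alpha>0$ and $0<\delta\le1$. Suppose that $h_j\le\alpha j^{-2}$ for all $j$ and that $h_j\ge\delta\alpha j^{-2}$ for $j\le l$. Then $d_{LPESS}\ge\sqrt\delta\,\ln(l+1)$.*

*Proof.* Here $G=0$. Dividing $\mathcal M$ by $\alpha$, we may assume $\alpha=1$. Split the algebraic multiplicity of each eigenvalue $\nu$ into the nonzero increments of $\dim\ker(\mathcal M-\nu I)^j$, $j\ge1$. This divides the eigenvalues into $k=d(\mathcal M)$ groups. Each group has a size $g_i$ that is at most the geometric multiplicity. By (2.4), its real part is at most $h_{g_i}\le g_i^{-2}$.

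Fix $x\in[1,l+1]$, and let $N=\sum_{g_i\le x}g_i$. Schur triangularization gives an invariant subspace of codimension $N$ that carries the groups with $g_i>x$. Compress $\operatorname{diag}(0,H)$ to this subspace. Taking the trace and using Cauchy interlacing, we get

$$\sum_{g_i>x}\frac1{g_i}\ge\sum_{j>N}h_j\ge\delta\left(\frac1{N+1}-\frac1{l+1}\right).$$

The last inequality also holds if $N\ge l$. Thus, the product of $(N+1)/x$ and $x\big(\frac1{l+1}+\sum_{g_i>x}\frac1{g_i}\big)$ is at least $\delta$. The arithmetic–geometric mean inequality yields

$$\frac1x+\frac x{l+1}+\sum_{i=1}^k\min\left\{\frac{g_i}x,\frac x{g_i}\right\}\ge2\sqrt\delta.$$

Integrate against $dx/x$ over $[1,l+1]$. The first two terms contribute at most $1$ each, and each term of the sum contributes at most $2$. Hence $k+1\ge\sqrt\delta\ln(l+1)$. $\blacksquare$

## 5 Selection of the shift in the *LPESS* preconditioner

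We first show that the order in Theorem 4.1 is the worst possible.

**Theorem 5.1.** *Let $\mathcal A$ be as in (1.1), and let $\Lambda_3$ be SPD. Then $d_{LPESS}\le2\lceil\log_2\varrho\rceil+4$. If $m=p$, then $d_{LPESS}\le2\lceil\log_2(p+1)\rceil+1$.*

*Proof.* We prove the following claim by induction on $j$. If $0\le p<2^j(r+1)$, then there are an *SPD* matrix $\Lambda_2$ and a nonzero polynomial $q$ of degree at most $2j+3$ such that $qL^{-1}$ is a polynomial. If $r=0$, degree $2j$ suffices. The theorem then follows from Lemma 2.2 with $j=\lceil\log_2\varrho\rceil$.

Let $j=0$, so that $p\le r$. If $r=0$, the matrices are empty and $q=1$. Otherwise, take $H$ diagonal and choose $\gamma>0$ with $H\le2\gamma I$. Pair each eigenvalue $h$ with one of the last $r$ coordinates, and give the pair the shift

$$\begin{bmatrix}3\gamma^2-3\gamma h+h^2&(2\gamma-h)^{3/2}\\(2\gamma-h)^{3/2}&3\gamma-h\end{bmatrix}.$$

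This matrix has determinant $\gamma^3$ and is *SPD*. The corresponding block of $L$ has determinant $(\gamma-\nu)^3$. Give each remaining coordinate the shift $\gamma$, and take $q=(\nu-\gamma)^3$.

Now let $j\ge1$. We may assume $p\ge1$. Put $k=\lceil p/2\rceil$ and $c=h_k$. For $i\le p/2$, the plane spanned by the eigenvectors for $h_i$ and $h_{p+1-i}$ contains a unit vector with Rayleigh quotient $c$. If $p$ is odd, add the eigenvector for $h_k$. These $k$ vectors are orthonormal and $H$-orthogonal. In an orthonormal basis beginning with them,

$$H=\begin{bmatrix}cI_k&W\\W^T&H'\end{bmatrix},$$

where $H'$ is *SPD* of order $\lfloor p/2\rfloor<2^{j-1}(r+1)$. Let $L'$ and $q'$ be given by the induction hypothesis for $H'$. Define

$$T(\nu)=\begin{bmatrix}(\nu-c/2)I_k&-[W,\ 0]\\0&I_{m-k}\end{bmatrix},\qquad L(\nu)=T(\nu)^T\operatorname{diag}(I_k,L'(\nu))\,T(\nu).$$

Multiplying out shows that $L$ has the form (2.3). The matrix $\Lambda_2=L(0)$ is *SPD* because $T(0)$ is nonsingular. Since $(\nu-c/2)T^{-1}$ is a polynomial, we may take $q=(\nu-c/2)^2q'$. $\blacksquare$

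To attain the Fibonacci bound itself, we need a construction that adds only one root at each stage. For the rest of this section, let $m=p$. For real symmetric matrices $X>Y$, put

$$\Delta=X-Y,\qquad R=X^2-Y^2,\qquad H(X,Y)=\Delta^{-1/2}R\,\Delta^{-1/2}.$$

We call the elements of $\sigma(X)\cup\sigma(Y)$ the *nodes* of the pair.

**Lemma 5.1.** *Let $X>Y>0$ have $k$ nodes, and suppose that $H(X,Y)$ has the eigenvalues $h_1,\dots,h_p$. Then $d_{LPESS}\le k+1$.*

*Proof.* Let $L(\nu)=\Delta^{1/2}(\nu I-Y)\Delta^{-1}(\nu I-X)\Delta^{1/2}$. Since $\Delta Y+X\Delta=R$, we have $L(\nu)=\nu^2I-\nu H(X,Y)+L(0)$. Moreover,

$$L(\nu)^{-1}=\Delta^{-1/2}\left[(\nu I-X)^{-1}-(\nu I-Y)^{-1}\right]\Delta^{-1/2}.$$

Thus, $L^{-1}$ has at most simple poles, all at nodes. Also $L(0)^{-1}=\Delta^{-1/2}(Y^{-1}-X^{-1})\Delta^{-1/2}$ is *SPD*. Lemma 2.2 applies with $\Lambda_2=L(0)$. $\blacksquare$

For $\mu>0$, call $(X,Y)$ *$\mu$-admissible* if $\Delta\ge\mu I$, $R\ge\mu\Delta$, and $Y\ge0$ is singular with all nonzero eigenvalues at least $\mu$.

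**Lemma 5.2.** *Let $(X,Y)$ be $\mu$-admissible of order $p'$. Let $0\le k\le\operatorname{rank}Y$, and let $\Theta$ be diagonal of order $k$ with $0<\Theta\le I/4$. If $c/\mu>0$ is sufficiently small, there is a pair $(\widetilde X,\widetilde Y)$ of order $p'+k+1$ with the following properties.*

1. *It has one more node than $(X,Y)$, and $\operatorname{rank}\widetilde Y=p'$.*
2. *The ordered eigenvalues of $H(\widetilde X,\widetilde Y)$ equal those of $\operatorname{diag}(H(X,Y),c,c\Theta)$ up to factors $1+O(\sqrt{c/\mu})$.*
3. *It is $\widetilde\mu$-admissible, where $2\widetilde\mu$ is the least eigenvalue of $\operatorname{diag}(c,c\Theta)$.*

*The smallness threshold and the implied constant depend only on $p'$. The new pair and a basis of the range of $\widetilde Y$ depend continuously on the data and on a given basis of the range of $Y$.*

*Proof.* Scale so that $\mu=1$. Then $R\ge\Delta\ge I$. We construct a pair of order $p'+k$ and append the scalar pair $(c,0)$ at the end. If $k=0$, the blocks of order $k$ below are empty.

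*Construction.* The matrix $\Psi=Y^2+Y^2R^{-1}Y^2$ is positive definite on the range of $Y$. Orthonormalize the first $k$ given basis vectors with respect to $\Psi$. This gives $Z_0$ with $Z_0^T\Psi Z_0=I$, and hence

$$\|Z_0\|\le\|YZ_0\|\le1,\qquad\|R^{-1/2}Y^2Z_0\|\le1.$$

For symmetric $N$ with $\|N-I\|<1$, put $Z=Z_0N^{1/2}$. Then $Z$, $YZ$ and $R^{-1/2}Y^2Z$ have norms at most $2$. With $Y_c=Y+cI$, define

$$V=(I+c^2ZZ^T)^{-1/2}[I,\ cZ],\qquad\widetilde X=\operatorname{diag}(X+cI,\ cI_k),\qquad\widetilde Y=V^TY_cV.$$

Since $VV^T=I$, the eigenvalues of $\widetilde Y$ are those of $Y_c$ together with $k$ zeros. The columns of $V^T$ form a basis of its range.

*Estimates.* The binomial series gives $V=[I,0]+Z\Xi$, where $\Xi=[O(c^2),\ cI+O(c^3)]$. For $j=1,2$,

$$\widetilde Y^j=\operatorname{diag}(Y_c^j,0)+[I,0]^TY_c^jZ\Xi+\Xi^TZ^TY_c^j[I,0]+\Xi^TZ^TY_c^jZ\Xi.$$

Taking $j=1$, we obtain

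$$\widetilde\Delta=\widetilde X-\widetilde Y=\begin{bmatrix}\Delta+O(c^2)&O(c)\\O(c)&cI+O(c^2)\end{bmatrix}.$$

Thus, the quadratic forms of $\widetilde\Delta$ and $\operatorname{diag}(\Delta,cI)$ agree up to a factor $1+O(\sqrt c)$.

Next, let $\widetilde R=\widetilde X^2-\widetilde Y^2$ and $D=\operatorname{diag}(R^{-1/2},c^{-1}I)$. We have $\Xi D=[0,I]+O(c^2)$ and $(X+cI)^2-Y_c^2=R+2c\Delta$. The matrices $R^{-1/2}Y_c^2Z$ and $Z^TY_c^2Z$ are bounded, and they change by $O(c)$ when $Y_c$ is replaced by $Y$. Taking $j=2$ therefore gives

$$D\widetilde RD=\begin{bmatrix}I&-R^{-1/2}Y^2Z\\-Z^TY^2R^{-1/2}&I-Z^TY^2Z\end{bmatrix}+O(c).\tag{5.1}$$

*Choice of $N$.* Since $Z^T\Psi Z=N$, the Schur complement of the leading block in (5.1) is $I-N+\mathcal E(N)$, with $\mathcal E(N)=O(c)$.

The derivation of (5.1) uses only algebraic identities and norm bounds. It remains valid for complex symmetric $N$ with $\|N-I\|<1$, where $\mathcal E$ is holomorphic. By Cauchy's estimate, $\mathcal E$ has Lipschitz constant $O(c)$ on the ball $\|N-I\|\le1/2$.

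For small $c$, the map $N\mapsto I-\Theta+\mathcal E(N)$ is thus a uniform contraction of the real symmetric matrices in this ball. Choose its fixed point, which depends continuously on the data. The Schur complement then equals $\Theta$ exactly.

*Eigenvalues.* Block elimination gives

$$\widetilde R=T^T\operatorname{diag}(\widetilde R_{11},c^2\Theta)\,T,\qquad T=\begin{bmatrix}I&\widetilde R_{11}^{-1}\widetilde R_{12}\\0&I\end{bmatrix}.$$

By (5.1), $\widetilde R_{11}=R^{1/2}(I+O(c))R^{1/2}$ and $\Delta^{1/2}\widetilde R_{11}^{-1}\widetilde R_{12}=O(c)$. The second estimate shows that $T^{-T}\widetilde\Delta T^{-1}$ also agrees with $\operatorname{diag}(\Delta,cI)$ up to a factor $1+O(\sqrt c)$.

By the Courant–Fischer theorem, the eigenvalues of the pencil $(\widetilde R,\widetilde\Delta)$ equal those of $(\operatorname{diag}(R,c^2\Theta),\operatorname{diag}(\Delta,cI))$ up to such factors. The appended pair $(c,0)$ contributes the eigenvalue $c$. This proves (2).

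Since $0$ is an old node, the new nodes are the old nodes increased by $c$, together with $0$. This proves (1). Finally, $\widetilde\Delta\ge(c/2)I$, and the nonzero eigenvalues of $\widetilde Y$ are at least $c$. Together with (2), this proves (3). $\blacksquare$

**Theorem 5.2.** *For every $p$ there is a constant $\Gamma_p$ with the following property. If $m=p$ and $h_j\ge\Gamma_ph_{j+1}$ for $j=1,\dots,p-1$, then*

$$d_{LPESS}=\min\{d:\ F_d>p\}.$$

*Proof.* Let $d$ denote the right side. If $\Gamma_p>4p$, Theorem 4.1 gives $d_{LPESS}\ge d$.

Consider positive lists $\tau=(\tau_1,\dots,\tau_p)$ with $\tau_j\ge\Gamma\tau_{j+1}$, where $\Gamma$ is large. Start from the scalar pair $(\tau_1,0)$. Given a $(\tau_{p'}/2)$-admissible pair of order $p'<p$, apply Lemma 5.2 with

$$k=\min\{\operatorname{rank}Y,\ p-p'-1\},\qquad c=\tau_{p'+1},\qquad c\Theta=\operatorname{diag}(\tau_{p'+2},\dots,\tau_{p'+k+1}).$$

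Here $c/\mu\le2/\Gamma$, and Lemma 5.2(3) allows the process to continue.

The initial pair has order $F_3-1$, has $\operatorname{rank}Y=F_2-1$, and has two nodes. A step with $k=\operatorname{rank}Y$ turns order $F_j-1$ and rank $F_{j-1}-1$ into order $F_{j+1}-1$ and rank $F_j-1$. Hence, order $p$ is reached after $d-3$ steps, with $d-1$ nodes.

Let $\eta_1(\tau)\ge\dots\ge\eta_p(\tau)$ be the eigenvalues of $H(X,Y)$ for the final pair. They are continuous in $\tau$. If $\Gamma$ is large enough in terms of $p$, then Lemma 5.2(2) gives $|\ln\eta_j(\tau)-\ln\tau_j|\le\ln2$.

Take $\Gamma_p>\max\{4\Gamma,4p\}$, and put $h_j'=h_j-h_p/2$. The consecutive ratios of this list are also at least $\Gamma_p$. Thus, $\eta$ is defined on the cube $|\ln\tau_j-\ln h'_j|\le\ln2$. The continuous map

$$\ln\tau\longmapsto\ln h'+\ln\tau-\ln\eta(\tau)$$

sends this cube into itself. By Brouwer's theorem, $\eta(\tau)=h'$ for some $\tau$.

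Finally, add $(h_p/4)I$ to both $X$ and $Y$. This makes $Y$ positive definite, preserves the number of nodes, and adds $(h_p/2)I$ to $H(X,Y)$. Lemma 5.1 gives $d_{LPESS}\le d$. $\blacksquare$

## 6 A test problem

**Example 1. Problem formulation.** We consider the problem of [8], which is Example 1 of [1]. For $l\ge2$, take the matrices of order $l$

$$T=\operatorname{tridiag}(-1,2,-1),\quad D=\operatorname{tridiag}(0,1,-1),\quad E=\operatorname{diag}(1,l+1,\dots,l^2-l+1).$$

With $A_0=I\otimes T+T\otimes I$, the blocks are, up to positive scalar factors,

$$A=\operatorname{diag}(A_0,A_0),\qquad B=[I\otimes D,\ D\otimes I],\qquad C=E\otimes D.$$

Thus, $n=2l^2$ and $m=p=l^2$. Let $\Lambda_3$ be a positive multiple of $I$, as in Case I of [1].

**Corollary 6.1.** *For Example 1,*

$$d_{PESS}\le4,\qquad\tfrac1{18}\ln(l+1)\le d_{LPESS}\le2\lceil\log_2(l^2+1)\rceil+1.$$

*Proof.* The upper bounds follow from Theorems 3.1 and 5.1. The scalar factors only rescale $H$, so we may take $H=C^{-T}QC^{-1}$. Here

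$$Q=(I\otimes D)A_0^{-1}(I\otimes D)^T+(D\otimes I)A_0^{-1}(D\otimes I)^T.$$

Since $D^TD=T-e_1e_1^T\le T$ and $A_0\le8I$, we have $\frac18DD^T\otimes I\le Q\le2I$.

The singular values of $D$ are $\sigma_j=2\sin\frac{(2j-1)\pi}{4l+2}$. With $\lambda=l+\frac12$, they satisfy $j/\lambda\le\sigma_j\le\pi j/\lambda$. Since $E_{11}=1$ and $(DD^T)_{11}=2$, the compression of $H$ to $e_1\otimes\mathbb R^l$ is at least $\frac14(DD^T)^{-1}$. Hence

$$h_j\ge\frac{\lambda^2}{4\pi^2j^2}\qquad\text{for }j\le l.$$

The singular values of $C$ are the products $E_{ii}\sigma_j$. The number of them not exceeding $x$ is at most $\lambda x\sum_iE_{ii}^{-1}\le2\lambda x$. Since $H\le2(CC^T)^{-1}$, it follows that $h_j\le8\lambda^2/j^2$ for all $j$. Theorem 4.2 applies with $\delta=1/(32\pi^2)>18^{-2}$. $\blacksquare$

The constant $1/18$ is small. The corollary determines the order of growth, but its lower bound is not informative at the sizes tested in [1].

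## 7 Conclusion

With the third shift prescribed, suitable *PESS* shifts make *GMRES* terminate within seven steps on every problem (1.1), and within four if $n\ge m+p$. After $\Lambda_1$ is removed, the best attainable count has worst-case order $1+\log\frac{m+1}{m-p+1}$. For $m=p$ and sufficiently graded spectra, it equals the least $d$ with $F_d>p$.

Two constants remain undetermined. We do not know whether seven is the best universal bound for *PESS*. For *LPESS* with $m=p$, the maximum of $d_{LPESS}$ over all spectra lies between $\log_\varphi p\approx1.44\log_2p$ and $2\log_2p$, up to additive constants, and we do not know whether graded spectra are the hardest.
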